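# A Short Proof That VCG-Nearest Payments Are Non-decreasing Under a Single Effective Core Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

A payment rule for combinatorial auctions is non-decreasing if, for a fixed allocation, a higher bid never earns its bidder a lower payment. The VCG-nearest rule lacks this property in general. Fritsch, Lee, Meier, Wang and Wattenhofer proved that it has the property in single-minded auctions with a single effective core constraint. They solve for the payments and follow the solution through changes of the active constraints as the bid grows. We prove the same theorem by comparing the payments before and after the increase directly, using a small transfer between two winners. No payment formula or continuity argument is needed. With two short additional lemmas, the same comparison covers single-minded auctions whose single effective constraint depends on the bids, and it recovers those authors' theorem on single-minded auctions with at most three winners.

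## 1 Introduction

A combinatorial auction (CA) sells several goods at once and accepts bids on bundles. Vickrey-Clarke-Groves (VCG) payments make truthful bidding optimal, but they can be so low that losing bidders would gladly offer the seller more. The payment vectors that no coalition can outbid form the *core*. The VCG-nearest (VN) rule [5] takes the core points of minimum revenue and selects the one closest to the VCG payments. Each winner thus pays their VCG payment plus a nonnegative *surcharge*.

| | Bidder 1 | Bidder 2 | Bidder 3 | Global bidder |
|---|---|---|---|---|
| Bundle | $\{A\}$ | $\{B\}$ | $\{C\}$ | $\{A,B,C\}$ |
| Bid | 2 → 7 | 12 | 12 | 18 |
| VCG payment | 0 → 0 | 4 → 0 | 4 → 0 | 0 |
| Surcharge | 2 → 6 | 4 → 6 | 4 → 6 | 0 |
| VN payment | 2 → 6 | 8 → 6 | 8 → 6 | 0 |

*Table 1: An auction won by three local bidders, before and after bidder 1 raises their bid.*

In Table 1, the winners must pay at least 18 in total. The VN rule spreads the surcharges as evenly as the bids permit. Bidder 1's payment is at first capped by their bid. After the increase the cap no longer binds, and bidder 1 pays more.

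One would expect that a higher bid never lowers the bidder's payment, but this can fail even when every bidder is single-minded [3]. Fritsch et al. [6, Theorem 4.2] showed that it cannot fail in a single-minded auction with a single effective core constraint, such as the one above.

Our main contribution is a simpler proof of this theorem. If a bidder's payment fell after they raised their bid, another winner would have to pay more to meet the constraint. The first bidder's surcharge would then go down and the second's would go up. However, the second bidder was uncapped before the increase, and so started with at least the first one's surcharge. The first bidder is uncapped afterwards, and so ends with at least the second one's surcharge. These statements are incompatible.

We then show that, for single-minded bidders, this argument works whenever the minimum revenue core is described by its revenue and by bounds on individual payments. This includes the three-winner theorem [6, Theorem 5.5], which was originally proved by a separate case analysis.

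## 2 Related Work

Bosshard, Wang and Seuken [3] introduced the non-decreasing property and gave a single-minded auction with six winners in which VN violates it. For two local bidders and one global bidder, the property can be read off from explicit payments [2]. Markakis and Tsikiridis [8] studied how the core responds when one bid is raised. They obtained non-decreasing minimum-revenue rules for single-minded bidders by using reference points other than VCG. Abhishek and Hajek [1] used Lagrange multipliers to analyze how the VN payment of the central bidder in a star network varies with their bid.

The closest work is that of Fritsch et al. [6], which contains the only earlier proof of the theorem that we know. That proof derives a payment formula for each set of capped bidders and appeals to the continuity of the optimal point in the bid. It then cuts the bid increase into intervals on which the capped set is constant, and checks two cases on each interval. We keep two elementary observations from it: raising a winning bid does not increase any VCG payment, and the bound in a core constraint does not depend on the bids of the winners it constrains.

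Our technique is borrowed from optimization. Testing optimality by a transfer between two coordinates is classical in separable resource allocation [7]. Applying opposite transfers to two solutions is the exchange argument of discrete convex analysis [9]. Our contribution is to use it in place of the payment formula, the continuity argument and the subdivision in [6]. None of the proofs below relies on a cited result.

## 3 Formal Model

We work in the model of [6]. For a vector $q$ and a set $T$ of indices, write $q(T)=\sum_{j\in T}q_j$.

### 3.1 Combinatorial Auctions

A single-minded CA (SMCA) has a finite set $N$ of bidders. Each bidder $j$ wants one fixed, known bundle of goods and bids $b_j\ge 0$ for it. The vector $b$ is the bid profile.

### 3.2 Winner Determination

An allocation is a set of bidders whose bundles are pairwise disjoint. For $L\subseteq N$, let
$$w(b,L)=\max\{\,b(y): y\subseteq L \text{ is an allocation}\,\}.$$
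An allocation $x$ is efficient if $b(x)=w(b,N)$. We write $\mathcal B_x$ for the set of profiles at which $x$ is efficient.

### 3.3 Payment Functions

Fix an allocation $x$ and a profile $b\in\mathcal B_x$. Losers pay nothing, so payment vectors are indexed by $x$.

**Definition 3.1 (VCG payment).** The VCG payment of $j\in x$ is
$$v_j=w(b,N\setminus\{j\})-b(x\setminus\{j\}).$$

**Definition 3.2 (Core).** The core $C(b)$ consists of the vectors $q\in\mathbb R^x$ that satisfy voluntary participation, $q_j\le b_j$ for all $j\in x$, and the core constraints
$$q(x\setminus L)\ \ge\ w(b,L)-b(x\cap L)\qquad\text{for all }L\subseteq N. \tag{1}$$
The minimum revenue core $M(b)$ is the set of points of $C(b)$ that minimize the revenue $q(x)$.

For $L=N\setminus\{j\}$, constraint (1) is the *VCG constraint* $q_j\ge v_j$. The core is therefore bounded, and by efficiency it contains the vector of winning bids. Hence $C(b)$ and $M(b)$ are nonempty polytopes.

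**Definition 3.3 (VCG-nearest payment).** The VN payment vector $p$ is the point of $M(b)$ with the least Euclidean distance to $v$. The *surcharge* of $j\in x$ is $s_j=p_j-v_j\ge0$.

**Definition 3.4 (Non-decreasing payment rule).** A rule is non-decreasing at $x$ if the following holds for every bidder $i$. Whenever $b,b'\in\mathcal B_x$ satisfy $b'_i\ge b_i$ and agree in all other bids, $i$ pays at least as much at $b'$ as at $b$. The rule is non-decreasing if it is so at every allocation.

Primed symbols always refer to the profile $b'$.

## 4 Non-decreasing Payments Under a Single Effective Core Constraint

In Table 1, a vector lying between the VCG payments and the bids is in the core exactly when $q_1+q_2+q_3\ge18$. The following definition describes this situation in general.

**Definition 4.1.** An SMCA has a *single effective core constraint* (SECC) at $x$ if there is a set $L\subseteq N$ such that, for every $b\in\mathcal B_x$,
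$$C(b)=\{\,q:\ v_j\le q_j\le b_j\text{ for all }j\in x,\ \ q(S)\ge B\,\}, \tag{2}$$
where $S=x\setminus L$ and $B=w(b,L)-b(x\cap L)$.

Fritsch et al. set the VCG constraints aside before giving their definition, whereas we list them in (2). Every core point satisfies them, so an SECC in their sense is also one in ours.

**Theorem 4.2.** *If an SMCA has a single effective core constraint at $x$, then the VN rule is non-decreasing at $x$. In particular, the rule is non-decreasing if there is such a constraint at every allocation.*

*Proof.* We first show that, at any profile in $\mathcal B_x$, an uncapped member of $S$ has the largest surcharge in $S$:
$$h,j\in S\ \text{ and }\ p_j<b_j\quad\Longrightarrow\quad s_h\le s_j. \tag{3}$$
Otherwise $s_h>s_j\ge0$, and we transfer a small payment $\varepsilon>0$ from $h$ to $j$. The new point has the same revenue and lies in the core by (2). Its squared distance to $v$ differs from that of $p$ by
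$$(s_h-\varepsilon)^2+(s_j+\varepsilon)^2-s_h^2-s_j^2=-2\varepsilon\,(s_h-s_j-\varepsilon). \tag{4}$$
This is negative, which contradicts the choice of $p$.

Now let bidder $i$ raise their bid by $t\ge0$. Losers always pay zero, so assume $i\in x$. Then
$$v'_i=v_i\qquad\text{and}\qquad v'_j\le v_j\ \text{ for all } j\in x\setminus\{i\}. \tag{5}$$
Indeed, $v_i$ does not involve $b_i$. For $j\neq i$, the increase adds exactly $t$ to $b(x\setminus\{j\})$ and at most $t$ to $w(b,N\setminus\{j\})$.

Suppose that $p'_i<p_i$, so that $0\le s'_i<s_i$. Then $i\in S$ and $p(S)=B$, since otherwise lowering $p_i$ slightly would give a core point with less revenue. As $i\notin L$, we have $B'=B$ and hence $p'(S)\ge p(S)$. So some $j\in S\setminus\{i\}$ has $p_j<p'_j$, and (5) gives $s_j<s'_j$.

Bidder $j$ is uncapped at $b$, because $p_j<p'_j\le b'_j=b_j$. Bidder $i$ is uncapped at $b'$, because $p'_i<p_i\le b_i\le b'_i$. Applying (3) at both profiles yields
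$$s_i\ \le\ s_j\ <\ s'_j\ \le\ s'_i\ <\ s_i, \tag{6}$$
a contradiction. ∎

Both changes made to the payments in this proof reduce the distance to the VCG point. The theorem therefore also holds for the variant of VN that selects the nearest point of the whole core.

## 5 Further Auction Classes

The chain (6) can be obtained without a fixed effective constraint. The following condition is enough to make the two transfers behind it possible.

**Definition 5.1.** The minimum revenue core is a *box slice* if there are numbers $\ell_j$, $u_j$ and $R$ with
$$M(b)=\{\,q:\ \ell_j\le q_j\le u_j\text{ for all }j\in x,\ \ q(x)=R\,\}.$$

**Lemma 5.2.** *In an SMCA, let $b\in\mathcal B_x$. Then $M(b)$ is a box slice if (2) holds at this profile for some $S\subseteq x$ and $B\in\mathbb R$, or if $|x|\le3$.*

*Proof.* Let $R$ be the minimum revenue. Under (2), each $q\in M(b)$ satisfies
$$q_j=v_j\ \ (j\in x\setminus S),\qquad v_j\le q_j\le b_j\ \ (j\in S),\qquad q(x)=R.$$
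These conditions determine $q(S)$, and its value is at least $B$ because $M(b)$ is nonempty. So they describe $M(b)$ exactly.

If $|x|\le3$, then every $T\subseteq x$ has $|T|\le1$ or $|x\setminus T|\le1$. On the hyperplane $q(x)=R$, a constraint on $q(T)=R-q(x\setminus T)$ therefore involves at most one coordinate. The constraints that involve none hold automatically, again because $M(b)$ is nonempty. ∎

We also need to know how the core changes with a winning bid. The next lemma is known in substance: it rests on the form of the core constraints used in [1] (see also [4, 8]). We include a proof.

**Lemma 5.3.** *In an SMCA, let $b'\in\mathcal B_x$ arise from $b\in\mathcal B_x$ by raising the bid of $i\in x$. Then $C(b)=\{q\in C(b'):q_i\le b_i\}$.*

*Proof.* Given voluntary participation, the constraints (1) are equivalent to
$$q(x\setminus y)\ge b(y\setminus x)\qquad\text{for all allocations }y. \tag{7}$$
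Taking $L=y$ in (1) gives (7). Conversely, let the allocation $y\subseteq L$ attain $w(b,L)$, and put $D=(x\cap L)\setminus y$. Then (7) and $q(D)\le b(D)$ give
$$q(x\setminus L)=q(x\setminus y)-q(D)\ \ge\ b(y\setminus x)-b(D)=w(b,L)-b(x\cap L).$$
Only losing bids occur in (7), so $b_i$ affects the core only through the bound $q_i\le b_i$. ∎

**Theorem 5.4.** *In an SMCA, let $b'\in\mathcal B_x$ arise from $b\in\mathcal B_x$ by raising the bid of $i\in x$. If $M(b')$ is a box slice, then the VN payments satisfy $p'_i\ge p_i$.*

*In particular, VN is non-decreasing at $x$ if $|x|\le3$, or if (2) holds at every profile in $\mathcal B_x$ for some $S$ and $B$ that may depend on the profile.*

*Proof.* Suppose that $p'_i<p_i$. By Lemma 5.3, both $p$ and $p'$ lie in both cores. They therefore have the same revenue, and both lie in
$$M(b)=\{q\in M(b'):q_i\le b_i\}.$$
Since the revenues are equal, some winner $j$ has $p_j<p'_j$. The derivation of (5) did not use an SECC, so $s_j<s'_j$ and $s'_i<s_i$.

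Transfer a small $\varepsilon>0$ from $i$ to $j$ in $p$, and from $j$ to $i$ in $p'$. Both new points have unchanged revenue, and each of their coordinates lies between the corresponding coordinates of $p$ and $p'$. Hence they belong to the box slice $M(b')$. Their $i$-th coordinates are at most $p_i\le b_i$, so they also belong to $M(b)$. By the identity (4), the optimality of $p$ gives $s_i\le s_j$, and the optimality of $p'$ gives $s'_j\le s'_i$. This is the contradiction (6).

The last statement follows from Lemma 5.2 and the fact that losers pay zero. ∎

The hypothesis on $M(b')$ cannot simply be dropped, as the six-winner example in [3] shows.

## 6 Conclusion

In an SMCA with a single effective core constraint, any constrained winner who pays less than their bid carries the largest surcharge. Applying this fact once before and once after a bid increase proves that VN payments are non-decreasing. The same comparison works in any SMCA whose minimum revenue cores are box slices, so the single-constraint theorem and the three-winner theorem of Fritsch et al. have a common proof.

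## References

[1] V. Abhishek and B. Hajek. On the incentive to deviate in core selecting combinatorial auctions. arXiv:1209.2131, 2012.

[2] L. M. Ausubel and O. Baranov. Core-selecting auctions with incomplete information. *International Journal of Game Theory* 49(1):251–273, 2020.

[3] V. Bosshard, Y. Wang and S. Seuken. Non-decreasing payment rules for combinatorial auctions. *IJCAI*, 105–113, 2018. arXiv:2206.03857.

[4] B. Bünz, S. Seuken and B. Lubin. A faster core constraint generation algorithm for combinatorial auctions. *AAAI*, 827–834, 2015.

[5] R. W. Day and P. Cramton. Quadratic core-selecting payment rules for combinatorial auctions. *Operations Research* 60(3):588–603, 2012.

[6] R. Fritsch, Y. Lee, A. Meier, Y. Wang and R. Wattenhofer. Understanding the relationship between core constraints and core-selecting payment rules in combinatorial auctions. arXiv:2204.11708, 2022. A conference version appeared in 2023; our theorem numbers and comparisons refer to the arXiv version.

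[7] H. Groenevelt. Two algorithms for maximizing a separable concave function over a polymatroid feasible region. *European Journal of Operational Research* 54(2):227–236, 1991.

[8] E. Markakis and A. Tsikiridis. On core-selecting and core-competitive mechanisms for binary single-parameter auctions. *WINE*, 271–285, 2019.

[9] K. Murota. *Discrete Convex Analysis*. SIAM, 2003.
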